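# A Note on the Minimax Risk of Frequency Polygons Based on r Neighboring Bins

Claude

*Autonomous unpublished manuscript*

*Deng et al. (2014) optimized frequency polygons whose ordinates are nonnegative weighted sums of r neighboring binned values. We determine how much can be gained when each ordinate is an arbitrary real function of the same values. The knots are nonrandom and equally spaced. The criterion is the asymptotic maximum of the mean integrated square error over densities with given bounds on ∫f″² and ∫|f′|. For every r, we prove that signed weighted sums are asymptotically minimax among all such rules. As r then tends to infinity, the minimax constant exceeds Pinsker's constant by a term of exact order $r^{-6/5}$ for histogram counts and $r^{-12/7}$ for linearly prebinned data. The leading coefficients are explicit up to one common constant, which is defined by an extremal problem. Access to the unbinned observations in the same window divides the second coefficient only by $(4/3)^{3/7}$. Finally, we give five signed weights for linearly prebinned data that improve asymptotically on all nonnegative weights and on the Epanechnikov kernel estimator.*

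**Keywords** Frequency polygon; Linear binning; Minimax lower bound; Pinsker's constant; Signed weights.

**Mathematics Subject Classification** Primary 62G07; Secondary 62G20, 62C20.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on the line, and suppose that $f$ is to be estimated by a polygon whose ordinates are each computed from $r$ neighboring bins. The ordinary frequency polygon (Scott, 1985) has $r=1$, and the edge frequency polygon (Jones et al., 1998) has $r=2$. Dong and Zheng (2001) introduced weights for general even $r$. Deng et al. (2014) treated both parities, under simple and linear binning, and found the best nonnegative weights numerically for $r\le7$.

With the best bin width, these estimators have asymptotic mean integrated square error (AMISE) $\frac54C\,R(f'')^{1/5}n^{-4/5}$, where $R(g)=\int g^2$. The constant $C$ always exceeds the value $C_E=0.34909$ of the kernel of Epanechnikov (1969). Signed combinations of counts can reduce the bias (Minnotte, 1996). As with higher order kernels, however, they allow the constant at a fixed $f$ to tend to zero as $r$ grows. We therefore measure improvement by the maximum risk over a class of densities.

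When only $R(f'')\le Q$ is assumed, the minimax risk over all estimators is asymptotic to $\frac54C_PQ^{1/5}n^{-4/5}$, where
$$C_P=4^{1/5}\{8/(15\pi)\}^{4/5}=0.31937;$$
see Pinsker (1980), Golubev (1992) and Schipper (1996). The kernel attaining this bound has unbounded support and uses unbinned data. The error caused by binning and interpolating a *given* kernel estimator was studied by Scott and Sheather (1985), Jones (1989) and Hall and Wand (1996). These results do not identify the best use of $r$ bins, and we know of no earlier lower bound that captures the dependence on $r$ for arbitrary rules.

In Sec. 2 we define the estimators and the class of densities. In Sec. 3 we show that nonlinear rules cannot improve the minimax constant of weighted sums. We also show that for histogram counts this constant approaches $C_P$ at the exact rate $r^{-6/5}$. In Sec. 4 we obtain the rate $r^{-12/7}$ for linear binning, and prove that no other summary of the observations in the same window has a better rate. Section 5 gives an explicit example with $r=5$. All proofs are in the Appendix.

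## 2. Local Midpoint and Edge Frequency Polygons

Fix $Q,M>0$. Let $\mathcal F$ be the class of densities in the Sobolev space $H^2(\mathbb R)$ with $R(f'')\le Q$ and $\int|f'|\le M$. The second condition takes the place of the ultimate monotonicity assumed by Deng et al. (2014). The value of $M$ does not affect any limit below.

Write $\Lambda(x)=(1-|x|)_+$, $\Lambda_k=\Lambda(\cdot-k)$, $\tau=(r+1)/2$, and $c_i=i-\tau$ for $i=1,\dots,r$. A polygon with bin width $b$ has the form
$$\hat f(x)=\sum_{k\in\mathbb Z}u_k\Lambda_k(x/b).$$
The origin is immaterial, since $\mathcal F$ is translation invariant. We consider three schemes for the data $D_k$ available at the $k$th knot.

* **Simple binning (sim).** $D_k$ consists of the $r$ counts $\sum_l I_{(-1/2,1/2]}(X_l/b-k-c_i)$.
* **Linear binning (lin).** $D_k$ consists of the $r$ sums $\sum_l\Lambda(X_l/b-k-c_i)$.
* **No binning (raw).** $D_k$ is the unordered set of observations with $|X_l/b-k|\le\tau$. It determines both of the preceding summaries.

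Odd $r$ gives midpoint polygons and even $r$ gives edge polygons. We call $\hat f$ *r-local* if $b$ is nonrandom and each $u_k$ is a real measurable function of $D_k$. The bin width and these functions may depend on $n$, $Q$ and $M$, and the functions may vary with $k$. We do not require $\hat f$ to be a density.

Weighted sums are the special case
$$u_k=\frac1{nb}\sum_{l=1}^nK(X_l/b-k),\qquad K\in\mathcal K_r. \tag{1}$$
Under simple binning, $\mathcal K_r$ consists of the functions $\sum_iw_iI_{(-1/2,1/2]}(\cdot-c_i)$ with real weights $w_i$. Under linear binning it consists of the functions $\sum_iw_i\Lambda(\cdot-c_i)$. Without binning it is $L^2[-\tau,\tau]$.

Put $K_k=K(\cdot-k)$ and $T_Kg=\sum_k\langle g,K_k\rangle\Lambda_k$, with norms and inner products in $L^2$. Define
$$V(K)=\frac23\|K\|^2+\frac13\langle K,K_1\rangle,\qquad B(K)=\sup_{g\in H^2,\ \|g''\|\le1}\|T_Kg-g\|^2 .$$
Here $V$ is the variance factor of Deng et al. (2014), and $B>0$ is a uniform version of their bias factor. If $K$ is even and $\int K=1$, then the local operator $T_K$ reproduces linear functions, so $B(K)<\infty$ by Taylor's formula.

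**Proposition 2.1.** *For all $n$, $b$ and $f\in\mathcal F$, the polygon (1) satisfies*
$$\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2\le\frac{V(K)(1+bM)}{nb}+Qb^4B(K).$$

With the best bin width, the leading term is $\frac54C(K)Q^{1/5}n^{-4/5}$, where
$$C(K)=\{4B(K)\}^{1/5}V(K)^{4/5}.$$
Let $C_r=\inf_{K\in\mathcal K_r}C(K)$. A superscript indicates the scheme when needed.

## 3. The Weights

### 3.1. Minimaxity of Weighted Sums

The first result reduces the choice among all $r$-local rules to a choice of weights.

**Proposition 3.1.** *For every $r\ge1$ and each of the three schemes,*
$$\lim_{n\to\infty}n^{4/5}\inf_{\hat f\ r\text{-local}}\ \sup_{f\in\mathcal F}\mathrm{MISE}(\hat f)=\frac54\,C_r\,Q^{1/5}.$$

**Remark 3.1** (Scope of the lower bound). The bound covers medians and geometric means of the $r$ values, thresholding rules, and weights selected from $D_k$. It does not cover bin widths or weights selected from the whole sample.

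**Remark 3.2** (Method of proof). Adjacent ordinates use different data but interact in the loss, so they cannot be optimized separately by taking posterior means. This is a team decision problem. We combine Pinsker's use of Gaussian priors with the observation of Radner (1962) that linear rules are optimal in Gaussian teams with quadratic loss.

### 3.2. The Best Weights for Histogram Counts

The *spectrum* of a function means the support of its Fourier transform as a tempered distribution. Call a real function $F$ *admissible* if its spectrum lies in $[-1,1]$, $F(x)\ge x$, and $F-x_+\in L^2$. Define
$$\kappa=\inf_{F\text{ admissible}}J(F),\qquad J(F)=\int_{\mathbb R}\{F(x)^2-x_+^2\}\,dx. \tag{2}$$
The integrand is nonnegative. We prove that $1/(3\pi)\le\kappa<\infty$, but we have not found a closed form for $\kappa$. Problem (2) is related to the one-sided $L^1$ approximation problems of Beurling and Selberg; see Vaaler (1985).

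**Proposition 3.2.** *For every $r$, $C_r^{\rm sim}>C_P$. As $r\to\infty$,*
$$\frac{C_r^{\rm sim}}{C_P}-1\sim\frac{4\,(30\kappa)^{2/5}}{252^{3/5}}\;r^{-6/5}.$$

**Remark 3.3** (Origin of the exponent). Let $\delta$ be the ratio of the bin width to the bandwidth of Pinsker's kernel. Counting the data in bins has a relative cost of order $\delta^2$. Restricting each ordinate to $r$ bins costs order $(r\delta)^{-3}$, because the corners of Pinsker's filter $(1-y^2)_+$ must be rounded off. The proof shows that both costs are unavoidable and that they add.

## 4. Linearly Prebinned and Unbinned Data

Linear binning reduces the first cost in Remark 3.3 to order $\delta^4$. Linear interpolation of the ordinates already has a cost of this order.

**Proposition 4.1.** *For every $r$, $C_r^{\rm lin}\ge C_r^{\rm raw}>C_P$. As $r\to\infty$,*
$$\frac{C_r^{\rm lin}}{C_P}-1\sim\frac{28}5\,\frac{(15\kappa)^{4/7}}{11340^{3/7}}\;r^{-12/7},\qquad
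\frac{C_r^{\rm raw}}{C_P}-1\sim\frac{28}5\,\frac{(15\kappa)^{4/7}}{15120^{3/7}}\;r^{-12/7}.$$

**Remark 4.1** (Simple versus linear binning). Deng et al. (2014) observed that the advantage of linear binning shrinks as $r$ increases. Under the present criterion the difference also tends to zero, but the ratio of the two excesses over $C_P$ grows like $r^{18/35}$. To come within a factor $1+\varepsilon$ of $C_P$ takes order $\varepsilon^{-5/6}$ histogram counts per ordinate, and only order $\varepsilon^{-7/12}$ linearly prebinned values.

**Remark 4.2** (Other binning rules). Whatever the value of $\kappa$,
$$\frac{C_r^{\rm lin}-C_P}{C_r^{\rm raw}-C_P}\to(4/3)^{3/7}=1.131\ldots.$$
Equivalently, for large $r$, linear binning matches the best possible use of the raw observations once $r$ is multiplied by $(4/3)^{1/4}+o(1)$. This is an increase of about 7.5%.

## 5. Numerical Comparison

For symmetric nonnegative weights summing to one, the AMISE constant of Deng et al. (2014) is
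$$\{(\mu_2+1/6)^2+1/180\}^{1/5}V(K)^{4/5},\qquad \mu_2=\int x^2K(x)\,dx.$$
The density $K*\Lambda$ has variance $\mu_2+1/6$, and $R(K*\Lambda)\le V(K)$ by (8) below. By the optimality of the Epanechnikov kernel, their constant exceeds $C_E=\{3/(5\sqrt5)\}^{4/5}$ for every $r$ and both binning rules. Five signed weights pass this barrier, even in the uniform sense.

**Proposition 5.1.** *Under linear binning, the weights $(-1,6,10,6,-1)/20$ have $V(K)=1223/3600$ and $B(K)<0.0776$. Hence $C(K)<0.3337$. With $b=(nQ)^{-1/5}$, for every $n$,*
$$\sup_{f\in\mathcal F}\mathrm{MISE}(\hat f)\le0.418\,Q^{1/5}n^{-4/5}+0.34\,M/n.$$

The corresponding coefficient for the Epanechnikov estimator is $\frac54C_E=0.436$. Taking $Q=R(f'')$ shows that the asymptotic improvement holds at each density in $H^2$ with $\int|f'|<\infty$. As Table 1 shows, these weights close more than half of the gap between $C_E$ and $C_P$.

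**Table 1.** Coefficients of $\frac54Q^{1/5}n^{-4/5}$. The first three are AMISE constants at a fixed density with $R(f'')=Q$.

| Estimator | Constant |
|---|---|
| Simple binning, best nonnegative weights, $r=7$ (Deng et al., 2014) | 0.35273 |
| Linear binning, uniform weights, $r=4$ (Deng et al., 2014) | 0.35190 |
| Epanechnikov kernel | 0.34909 |
| Proposition 5.1, uniformly over $\mathcal F$ | < 0.3337 |
| Limit of $C_r$ as $r\to\infty$ | 0.31937 |

## Appendix

**Proof of Proposition 2.1.** With $g(x)=f(bx)$ we have $E\hat f(bx)=T_Kg(x)$. The integrated square bias is therefore at most $bB\|g''\|^2\le Qb^4B$.

The function $h(y)=\|\sum_kK(y-k)\Lambda_k\|^2$ has period one and mean $V$. The integrated variance is at most
$$\frac{Eh(X_1/b)}{nb}=\frac1{nb}\int_0^1h(y)\,b\sum_mf(b(y+m))\,dy.$$
The Riemann sum in the integrand is at most $1+b\int|f'|$. □

**Proof of Proposition 3.1.** The upper bound follows from Proposition 2.1. The lower bound uses two known facts.

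(a) The total variation distance between the laws Binomial$(n,p)$ and Poisson$(np)$ is at most $p$ (Barbour and Hall, 1984).

(b) Suppose that i.i.d. random vectors have a finite nonsingular covariance matrix and a law with a nonzero absolutely continuous component. Then their standardized sums converge to the normal law in total variation (Prokhorov, 1952; see Bally and Caramellino, 2016, for the multivariate form).

Take any sequence of $r$-local polygons. By passing to subsequences, we may assume that $bn^{1/5}\to\beta\in[0,\infty]$. Fix $\eta\in(0,1)$. Choose a smooth compactly supported density $f_0$ that equals a constant $a$ on an interval $I_0$ of length $(1-\eta)/a$. After a dilation we may assume that $R(f_0'')\le\eta Q$ and $\int|f_0'|\le M/2$.

*Step 1: extreme bin widths.* If $\beta=\infty$, take $f\in\mathcal F$ whose second derivative is a nonzero constant on some interval. Every polygon with bin width $b$ has squared distance at least a constant times $\min(b,1)^4$ from $f$. This is of larger order than $n^{-4/5}$.

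If $\beta=0$, take $\psi\in C_c^\infty(I_0)$ with $\int\psi=0$ and $\psi=1$ on a subinterval. Put $f_\pm=f_0\pm\varepsilon\psi$, where $\varepsilon=\varepsilon_0\min\{1,(nb)^{-1/2}\}$ and $\varepsilon_0$ is small. Both densities lie in $\mathcal F$. Between two adjacent knots, $\hat f$ depends only on the observations in an interval of length $O(b)$. Their laws under $f_+$ and $f_-$ have squared Hellinger distance $O(nb\varepsilon^2)=O(\varepsilon_0^2)$. By the two-point inequality, the average risk on each cell of the subinterval is at least a constant times $b\varepsilon^2$. The sum over cells is at least a constant times $\varepsilon^2$, again of larger order than $n^{-4/5}$.

From now on $0<\beta<\infty$. Put $q=(1-\eta)Q\beta^5$ and fix $c<\frac54q^{1/5}C_r$. By the arithmetic-geometric mean inequality, $V(K)+qB(K)>c$ for all $K\in\mathcal K_r$.

*Step 2: a finite family of perturbations.* Consider $g\in C_c^\infty$ with $\int g=0$ and $\|g''\|^2\le q$, and let
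$$\phi_g(K)=V(K)+\|T_Kg-g\|^2.$$
Test functions with zero integral are dense in $H^2$, and $T_K$ is bounded on $L^2$. Hence $\sup_g\phi_g=V+qB$.

Each $\phi_g$ is continuous and convex, and $\phi_g(K)\ge\|K\|^2/3$. Thus the sets $\{\phi_g\le c\}$ are weakly compact and have empty intersection. Some $m$ of them already have empty intersection. By separation in $\mathbb R^m$, a convex combination of the corresponding functions $\phi_g$ is at least $c$ everywhere. Absorbing the square roots of its coefficients, we obtain test functions $g_1,\dots,g_m$ with zero integrals such that
$$\sum_j\|g_j''\|^2\le q,\qquad V(K)+\sum_j\|T_Kg_j-g_j\|^2\ge c\quad(K\in\mathcal K_r). \tag{3}$$
Let $K^*$ minimize this coercive quadratic function of $K$.

*Step 3: a Gaussian model.* Let $\xi_{kj}$ be independent standard normal variables, and let $\mathbb W$ be an independent white noise. Put
$$G=\sum_{k,j}\xi_{kj}\,g_j(\cdot-k),\qquad Y(h)=\langle G,h\rangle+\mathbb W(h),\qquad Z=G-\sum_kY(K_k^*)\Lambda_k.$$
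For every $K$, the quadratic function in (3) equals $E\int_0^1\{G-\sum_kY(K_k)\Lambda_k\}^2$. Hence $E\int_0^1Z^2\ge c$.

Differentiate at $K^*$ in a direction $h\in\mathcal K_r$, and use invariance under integer shifts. This gives $E[zY(h)]=0$, where $z=\langle Z,\Lambda\rangle$. By joint normality,
$$z\text{ has mean zero and is independent of }\{Y(h):h\in\mathcal K_r\}. \tag{4}$$

*Step 4: the prior.* Put $\sigma=\{a/(nb)\}^{1/2}$ and $\lambda=nab$. Define $f_\xi(x)=f_0(x)+\sigma G(x/b)$, retaining only those terms of $G(x/b)$ whose supports lie in $I_0$. The number of retained indices $k$ is $N\sim(1-\eta)/(ab)$.

If all retained $|\xi_{kj}|$ are at most $\log n$, then $f_\xi$ is a density for large $n$. Moreover, the perturbation then has total variation $O(\sigma N\log n)=o(1)$. By the law of large numbers for finitely dependent sequences,
$$R(f_\xi'')\le\eta Q+\sigma^2b^{-3}N\{q+o_P(1)\}=\eta Q+(1-\eta)^2Q+o_P(1).$$
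Thus the event $\Omega_n=\{\max|\xi_{kj}|\le\log n,\ f_\xi\in\mathcal F\}$ has probability tending to one. Our prior is the Gaussian law conditioned on $\Omega_n$.

Define
$$Y_n(h)=\lambda^{-1/2}\Big\{\sum_lh(X_l/b)-\lambda\int h\Big\},\qquad Z_n=G-\sum_kY_n(K_k^*)\Lambda_k.$$
Write the ordinates as $u_k=a+\sigma\{Y_n(K_k^*)+d_k\}$. Then $d_k$ is a function of $D_k$.

Let $k_1,\dots,k_2$ index the knots in $I_0$, omitting a sufficiently large fixed number at each end. On $[k_1,k_2]$,
$$(f_\xi-\hat f)(bx)=\sigma\Big(Z_n-\sum_kd_k\Lambda_k\Big)(x).$$
Put $z_k=\int_{k_1}^{k_2}Z_n\Lambda_k$. We may assume that the Bayes risk is finite, so that these $d_k$ are square integrable. Since $\int_{k_1}^{k_2}(\sum d_k\Lambda_k)^2\ge\frac16\sum_{k_1}^{k_2}d_k^2$,
$$\begin{aligned}\frac{E\|\hat f-f_\xi\|^2}{\sigma^2b}&\ge E\int_{k_1}^{k_2}Z_n^2+\sum_{k=k_1}^{k_2}E\Big(\frac{d_k^2}6-2d_kz_k\Big)\\&\ge E\int_{k_1}^{k_2}Z_n^2-6\sum_{k=k_1}^{k_2}E\big[E(z_k\mid D_k)^2\big].\end{aligned} \tag{5}$$

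We show below that, uniformly for $k_1<k<k_2$,
$$E\int_k^{k+1}Z_n^2\to E\int_0^1Z^2,\qquad E\big[E(z_k\mid D_k)^2\big]\to0. \tag{6}$$
The two end terms in (5) are bounded. The Bayes risk is therefore at least $\sigma^2bN\{c-o(1)\}$. Multiplied by $n^{4/5}$, this tends to $(1-\eta)c/\beta$. Letting $c\uparrow\frac54q^{1/5}C_r$ and then $\eta\downarrow0$ gives the proposition. It remains to prove (6).

*Step 5: a conditional limit theorem.* Take any sequence of interior indices $k$, and translate each to zero. Put $I=[-\tau-1,\tau+1]$. Let $P_0$ be the law under which the rescaled observations in $I$ form a Poisson process of intensity $\lambda$. We claim that for $h\in L^2(I)$ orthogonal to $\mathcal K_r$,
$$E_0\big|E_0(e^{iY_n(h)}\mid D_0)-e^{-\|h\|^2/2}\big|\to0. \tag{7}$$

Without binning, $h$ vanishes on $[-\tau,\tau]$. So $Y_n(h)$ is independent of $D_0$, and (7) is the central limit theorem.

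Under simple binning, $h$ has mean zero on each of the $r$ bins. Given its count $N_i$, bin $i$ contributes the factor $(\int_{\text{bin }i}e^{ih/\sqrt\lambda})^{N_i}$ to the conditional characteristic function. Since $N_i/\lambda\to1$ in probability, this factor tends to $\exp(-\frac12\int_{\text{bin }i}h^2)$. The points outside the bins are independent of $D_0$, and (7) follows.

Under linear binning, note that $E_0Y_n(h)^2=\|h\|^2$, so it suffices to treat a dense set of $h\perp\mathcal K_r$. We take $h\ne0$ continuous, piecewise linear, and zero at the ends of $I$. The polygonal curve
$$x\mapsto(\Lambda(x-c_1),\dots,\Lambda(x-c_r),h(x)),\qquad x\in I,$$
starts at the origin and spans $\mathbb R^{r+1}$. Hence $r+1$ of its segments have linearly independent directions. The sum of this vector over a Poisson process of unit intensity therefore has a nonzero absolutely continuous component. Apply (b) to $\lfloor\lambda\rfloor$ independent copies. The remaining intensity adds an independent $o_P(1)$ term after standardization, which does not affect the conclusion. Thus the standardized $D_0$ and $Y_n(h)$ converge jointly in total variation to a normal law. They are independent in the limit, which proves (7).

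*Step 6: proof of (6).* Let $\theta$ be the finite vector of those $\xi_{kj}$ that affect $G$ on $I$. Its prior density relative to the standard normal law is at most $1/P(\Omega_n)\to1$. Given $\theta$, and for $h\in L^2(I)$, the variable $Y_n(h)$ has mean $\langle G,h\rangle$ and variance $\|h\|^2+o(1)$, uniformly over the support of the prior. By the central limit theorem, $\theta$ and any finite set of such variables converge jointly, with their second moments, to their counterparts in Step 3. This gives the first part of (6), and shows that $z_0^2$ is uniformly integrable. For the second part it is now enough to prove that
$$\sup_{|\varphi|\le1}|E\{z_0\varphi(D_0)\}|\to0.$$

Extend $P_0$ by making $\theta$ standard normal and independent of the points. By (a), the actual law of $\theta$ and the points in $I$ is within $o(1)$ in total variation of $\mathcal L_nP_0$. Here $\mathcal L_n$ is the likelihood ratio of the Poisson intensity $\lambda+\lambda^{1/2}G$, set to zero if a coordinate of $\theta$ exceeds $\log n$ in absolute value. Taylor expansion gives
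$$\log\mathcal L_n=Y_n(G1_I)-\tfrac12\|G1_I\|^2+o_{P_0}(1).$$
The variables $\mathcal L_n$ are uniformly integrable, because their means tend to one and their limit in law has mean one.

Both $z_0$ and the displayed leading term depend only on $\theta$ and finitely many $Y_n(h)$. Split each such $h$ into its projection on $\mathcal K_r$ and an orthogonal remainder. This gives vectors $S_n$ and $S_n^\perp$, where $S_n$ is a function of $D_0$. There are a fixed linear function $z$ and a fixed smooth function $\mathcal L$ such that
$$z_0=z(\theta,S_n,S_n^\perp),\qquad \mathcal L_n=\mathcal L(\theta,S_n,S_n^\perp)+o_{P_0}(1).$$
In Step 3, these same functions of $(\theta,S,S^\perp)$ give the variable $z$ and the likelihood ratio with respect to the model $Y=\mathbb W$. In that reference model, whose expectation we also write as $E_0$, the three vectors are independent.

Let $0\le\chi\le1$ be a smooth compactly supported function of the three arguments. Put $\Psi=z\chi\mathcal L$ and $\bar\Psi(s)=E_0\Psi(\theta,s,S^\perp)$. Fourier inversion of $\Psi$, together with (7), gives
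$$E_0\big|E_0\{\Psi(\theta,S_n,S_n^\perp)\mid D_0\}-\bar\Psi(S_n)\big|\to0.$$
Therefore
$$\begin{aligned}\limsup_n\sup_{|\varphi|\le1}|E\{z_0\chi\varphi(D_0)\}|&\le E_0|\bar\Psi(S)|\\&=E\{z\chi\operatorname{sgn}\bar\Psi(S)\}\le E\{|z|(1-\chi)\},\end{aligned}$$
where the last inequality uses (4). Also $E\{|z_0|(1-\chi)\}\to E\{|z|(1-\chi)\}$. Letting $\chi\uparrow1$ completes the proof. □

**Proof of Propositions 3.2 and 4.1.** The inequality $C_r^{\rm lin}\ge C_r^{\rm raw}$ follows from the inclusion of the kernel spaces. For the other claims we treat the three schemes together.

*Step 1: Fourier formulas.* The functionals $B$ and $V$ are convex and invariant under reflection, so we may take $K$ even. Write $\hat K(t)=\int K(x)e^{-itx}dx$, $t_m=t+2\pi m$, and $s(t)=\sin(t/2)/(t/2)$. Put
$$A(t)=\sum_ms(t_m)^4=\frac{2+\cos t}3,\qquad \alpha(t)=\frac{A(t)}{s(t)^4}-1=\sum_{m\ne0}\frac{t^4}{t_m^4}=\frac{t^4}{720}+O(t^6),$$
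and let $H=s^2\hat K$. Parseval's identity gives
$$2\pi V=\int_{\mathbb R}\hat K^2A=\int_{\mathbb R}H^2(1+\alpha). \tag{8}$$

By Poisson summation, $\widehat{T_Kg}(t)=s(t)^2\sum_m\hat K(t_m)\hat g(t_m)$. Hence
$$B=\operatorname*{ess\,sup}_{|t|<\pi}\|\mathbf E(t)\|_{\ell^2\to\ell^2}^2,\qquad \mathbf E_{lm}(t)=\frac{1_{\{l=m\}}-s(t_l)^2\hat K(t_m)}{t_m^2}. \tag{9}$$
Column $m$ has squared norm $\Delta(t_m)/t_m^4$, where $\Delta=1-2s^2\hat K+A\hat K^2$. In particular, for almost all real $t$,
$$\Delta(t)=\{1-H(t)\}^2+\alpha(t)H(t)^2\le Bt^4. \tag{10}$$

In the binned schemes $\hat K=Ws^j$, where $W(t)=\sum_iw_i\cos(c_it)$ and $j$ is given in the table below. Since $W^2$ has period $2\pi$, (8) becomes
$$2\pi V=\int_{-\pi}^\pi H^2\omega. \tag{11}$$
Without binning, the term $\int_{|t|>\pi}\hat K^2A$ must be added to the right side. In each case $\omega\ge1$ and $\omega(t)=1+\gamma t^p+O(t^{p+2})$.

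| Scheme | $j$ | $\omega$ | $p$ | $\gamma$ | $15\nu/16$ |
|---|---|---|---|---|---|
| sim | 1 | $(1+\alpha)/s^2$ | 2 | 1/12 | 1/84 |
| lin | 2 | $(1+\alpha)^2$ | 4 | 1/360 | 1/3780 |
| raw | 0 | $1+\alpha$ | 4 | 1/720 | 1/5040 |

In the last column, with $\rho(y)=1-y^2$,
$$\nu=\gamma\int_{-1}^1y^p\rho^2\,dy+\frac{1_{\{p=4\}}}{720}\int_{-1}^1y^2\rho^3\,dy.$$
The integrals of $y^2\rho^2$, $y^4\rho^2$ and $y^2\rho^3$ over $[-1,1]$ are $16/105$, $16/315$ and $32/315$.

Finally, put $\Phi=2\pi VB^{1/4}$, so that $C(K)/C_P=(15\Phi/16)^{4/5}$. We shall prove that
$$\inf_{K\in\mathcal K_r}\Phi-\frac{16}{15}\sim\min_{\delta>0}\Big\{\nu\delta^p+\frac{64\kappa}{(r\delta)^3}\Big\}. \tag{12}$$
The minimum equals $(p+3)(\nu/3)^{3/(p+3)}\{64\kappa/(pr^3)\}^{p/(p+3)}$. Substituting the values in the table gives the three stated asymptotic formulas.

*Step 2: the extremal problem.* If $F$ is admissible, the Fourier transform of $F-x_+$ equals $t^{-2}$ for $|t|>1$. Therefore $J(F)\ge\|F-x_+\|^2\ge1/(3\pi)$.

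Let $\phi$ be an even Schwartz probability density with spectrum in $[-1,1]$ and with its maximum at zero. Then $F_0=x_+*\phi$ is admissible, and $F_0-x_+$ decreases faster than every power. Thus $\kappa<\infty$.

For admissible $F$ with $J(F)<\infty$, put
$$F_\varepsilon(x)=F_0(x)+\frac{\phi(\varepsilon x)}{\phi(0)}\{F(x)-F_0(x)\}.$$
This is a pointwise convex combination of $F_0$ and $F$. Hence $F_\varepsilon\ge x$, and $J(F_\varepsilon)\to J(F)$ as $\varepsilon\to0$ by dominated convergence. The function $F-F_0$ is in $L^2$ and has compact spectrum, so all its derivatives are bounded. Thus $F_\varepsilon-F_0$ is a Schwartz function. The rescaled function $(1+\varepsilon)F_\varepsilon(x/(1+\varepsilon))$ is admissible, and the rescaling multiplies $J$ by $(1+\varepsilon)^3$.

Consequently, in (2) we may restrict attention to those $F$ for which $e=F-x_+$ and all its derivatives decrease faster than every power at infinity.

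*Step 3: construction.* Fix such an $F$. Let $\delta$ minimize $\nu\delta^p+64J(F)/(r\delta)^3$, and put $L=\delta(r-1)/2$. Then $\delta\to0$ and $L\asymp\delta^{-p/3}$. We call a quantity *negligible* if it is $O(\delta^m)$ for every $m$. With $\Gamma(x)=F(x)-x\ge0$, define
$$\begin{aligned}v(y)&=\rho(y)+L^{-1}\{(1+y)\Gamma(L(1-y))+(1-y)\Gamma(L(1+y))\}\\&=\rho_+(y)+L^{-1}\{(1+y)e(L(1-y))+(1-y)e(L(1+y))\}.\end{aligned}$$
The first line shows that $v$ is smooth and even, with spectrum in $[-L,L]$. It also shows that $v\ge\rho$ on $|y|\le2$, up to a negligible error. The second line shows that $v=\rho_++O(1/L)$. It also shows that $v-\rho_+$ and its derivatives are negligible for $|y|\le1/2$, and are $O((L|y|)^{-m})$ for every $m$ when $|y|\ge2$.

For $y>0$, substitute $x=L(1-y)$. Then $\rho_+=L^{-1}(2-x/L)x_+$, and $v=L^{-1}(2-x/L)F(x)$ up to a negligible, rapidly decreasing error. Hence
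$$\int v^2=\frac{16}{15}+\frac{8J(F)+o(1)}{L^3}. \tag{13}$$

Let $\varepsilon=\delta^4/720$, and let $P$ be the Taylor polynomial of degree four of $s^{-(2+j)}$ at zero. Set
$$W_0(t)=v(y)\{1+\varepsilon y^2\rho(y)/2\}P(t),\qquad y=t/\delta.$$
This is the Fourier transform of a smooth even function $w$ supported in $[-(r-1)/2,(r-1)/2]$. Without binning, take $K$ proportional to $w$. In the binned schemes, take $w_i$ proportional to $w(c_i)$. In all cases normalize so that $\int K=1$.

In the binned schemes, Poisson summation shows that $W(t)$ is proportional to $\sum_m(-1)^{m(r-1)}W_0(t_m)$. For $|t|\le\pi$, the sum over $m\ne0$ is negligible, together with its derivatives. In every scheme the normalizing factor differs negligibly from one. Since $Ps^{2+j}=1+O(t^6)$, equations (11) and (13) give
$$\frac{2\pi V}\delta=\frac{16}{15}+\{\nu+o(1)\}\delta^p+\frac{8J(F)+o(1)}{L^3}. \tag{14}$$

We next check that
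$$\Delta(\delta y)\le y^4\{1+O(\delta^6)\},\qquad |y|\le\pi/\delta. \tag{15}$$
Put $h_0=\rho+\varepsilon y^2\rho^2/2$. For $|y|\le2$,
$$(1-h_0)^2+\alpha(\delta y)h_0^2=y^4\{1-\varepsilon\rho^2+\varepsilon\rho^2+O(\delta^6)\}=y^4\{1+O(\delta^6)\}.$$
There are three ranges to consider.

* For $|y|\le1/2$, evenness and $H(0)=1$ give $H(\delta y)=h_0(y)+O(\delta^6y^2)$, and (15) follows.
* For $1/2\le|y|\le2$ and large $r$, we have $h_0(y)-O(\delta^6)\le H(\delta y)\le4/5$. The map $x\mapsto(1-x)^2+\alpha(\delta y)x^2$ decreases for $x\le4/5$, so (15) follows again.
* For $2\le|y|\le\pi/\delta$, the value $H(\delta y)$ is negligible and $\alpha(\delta y)$ is bounded. Hence $\Delta(\delta y)\le2$.

By (15), the zeroth column $\mathbf E_0$ in (9) satisfies $\|\mathbf E_0\|^2\le\delta^{-4}\{1+O(\delta^6)\}$. Let $\mathbf E'$ consist of the other columns. For $m\ne0$ and $|t|\le\pi$ we have $\hat K(t_m)=O(\delta)$ uniformly. Indeed, this quantity is negligible without binning, and otherwise its modulus is $|\hat K(t)||t/t_m|^j$. In particular, $\|\mathbf E'\|=O(1)$.

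Also $\mathbf E_{m0}=-H(t)/t_m^2=O(1)$, so
$$|\langle\mathbf E_0,\mathbf E_m\rangle|\le t_m^{-2}\{|\mathbf E_{m0}|+|\hat K(t_m)|\,\|\mathbf E_0\|\}=O(\delta^{-1})\,t_m^{-2}.$$
For a unit vector $(x_0,x')$, it follows that
$$\begin{aligned}\|x_0\mathbf E_0+\mathbf E'x'\|^2&\le\delta^{-4}\{1+O(\delta^6)\}|x_0|^2+O(\delta^{-1})|x_0|\|x'\|+O(1)\|x'\|^2\\&\le\delta^{-4}\{1+O(\delta^6)\}.\end{aligned}$$
Here the cross term was bounded by $O(\delta^2)|x_0|^2+\frac12\delta^{-4}\|x'\|^2$.

Thus $\Phi\le(2\pi V/\delta)\{1+O(\delta^6)\}$. Using (14) and letting $J(F)\downarrow\kappa$ proves the upper bound in (12).

*Step 4: lower bound.* For an arbitrary even $K$ with $B<\infty$, now put
$$\delta=B^{-1/4},\qquad L=\delta(\tau+1),\qquad h(y)=H(\delta y).$$
The spectrum of $h$ lies in $[-L,L]$, and (10) gives $h\ge\rho$. Hence $h^2-\rho_+^2\ge(h-\rho_+)^2$, and (8) yields
$$\Phi-\frac{16}{15}\ge\|h-\rho_+\|^2+\int_{-1}^1\rho(y)^2\alpha(\delta y)\,dy. \tag{16}$$

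Consider any sequence of pairs $(r,K)$ with $\Phi\to16/15$. Since $\alpha(t)\ge t^4/(|t|+2\pi)^4$, (16) forces $\delta\to0$. Since $\rho_+$ does not have compact spectrum, it also forces $L\to\infty$. These two conclusions are incompatible for fixed $r$, which proves $C_r>C_P$.

Along such a sequence, (11) eventually gives
$$\Phi-\frac{16}{15}\ge\int_{-1}^1\rho^2\{\omega(\delta y)-1\}\,dy+\int_{-2}^2(h^2-\rho_+^2)\,dy,$$
and both integrands are nonnegative. For $0<|y|<1$, (10) gives $(1-h)^2\le y^4-\alpha(\delta y)\rho^2$. Therefore $h\ge\rho+\alpha(\delta y)\rho^2/(2y^2)$, and so
$$h^2-\rho^2\ge\alpha(\delta y)\rho^3/y^2.$$

Fix $T>0$, and use this bound on $|y|\le1-T/L$. On the two intervals $\big||y|-1\big|\le T/L$, use evenness and rescale by setting
$$F_L(x)=\frac L2\,h(1-x/L),\qquad \ell_L(x)=x-\frac{x^2}{2L}.$$
We obtain
$$\Phi-\frac{16}{15}\ge\{\nu+o(1)\}\delta^p+\frac8{L^3}\int_{-T}^T\{F_L^2-(\ell_L)_+^2\}\,dx. \tag{17}$$
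We claim that this implies
$$\Phi-\frac{16}{15}\ge\{1-o(1)\}\Big(\nu\delta^p+\frac{8\kappa}{L^3}\Big). \tag{18}$$

It suffices to consider subsequences along which $L^3(\Phi-16/15)$ either tends to infinity or is bounded. In the first case $L^{-3}=o(\Phi-16/15)$, and the first term of (17) proves (18).

In the second case, (16) shows that $F_L-(\ell_L)_+$ is bounded in $L^2(\mathbb R)$. Pass to a further subsequence along which it has a weak limit $e$. Since $0\le(\ell_L)_+\le x_+$ and $(\ell_L)_+\to x_+$ pointwise, $F_L$ converges to $F=x_++e$ as a tempered distribution and weakly in $L^2[-T,T]$. Each $F_L$ has spectrum in $[-1,1]$ and satisfies $F_L\ge\ell_L$. Hence $F$ is admissible.

By weak lower semicontinuity, the lower limit of the integral in (17) is at least $\int_{-T}^T(F^2-x_+^2)$. As $T\to\infty$, this increases to $J(F)\ge\kappa$, which proves (18).

By Step 3, (18) applies to near minimizers of $\Phi$ as $r\to\infty$. Since $L\sim r\delta/2$, the lower bound in (12) follows. □

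**Proof of Proposition 5.1.** Under linear binning,
$$V=\frac12\sum_i w_i^2+\frac49\sum_i w_iw_{i+1}+\frac1{18}\sum_i w_iw_{i+2}=\frac{87+48+8/9}{400}=\frac{1223}{3600}.$$

Put $z=2-2\cos t\in[0,4]$. Then $s(t_m)^2=z/t_m^2$, $A=1-z/6$ and $W=1-z/10-z^2/20$. The centered B-spline of degree seven takes the values $(2416,1191,120,1)/5040$ at $0,1,2,3$. Poisson summation therefore gives
$$A_8:=\sum_ms(t_m)^8=1-\frac z3+\frac{z^2}{40}-\frac{z^3}{5040}\le A^2.$$
Bounding the operator norm in (9) by the Hilbert–Schmidt norm, we find
$$\begin{aligned}\|\mathbf E(t)\|^2&\le\frac{A-(2W-AW^2)A_8}{z^2}=\frac{A^2-A_8}{Az^2}+\frac{A_8}A\Big(\frac{1-AW}z\Big)^2\\&\le\frac{14+z}{840(6-z)}+\frac{16}{225}\Big(1-\frac z6\Big)\Big(1+\frac z8-\frac{z^2}{32}\Big)^2\\&\le\frac{14+z}{840(6-z)}+\frac{16}{225}\exp\Big(\frac z{12}-\frac{11z^2}{144}\Big).\end{aligned}$$
The last step uses $\log(1-x)\le-x-x^2/2$ and $\log(1+x)\le x$.

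For $z\le2$, the bound is at most $1/210+(16/225)e^{1/44}<0.0776$. For $2\le z\le4$, it is at most $3/280+(16/225)e^{-5/36}<0.073$. Thus $B<0.0776$. The remaining claims follow from the definition of $C(K)$ and Proposition 2.1. □
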